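# Symmetry, Percolation and Consistent Community Detection in Covariates-Adjusted Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theory of the pairwise covariates-adjusted block model (PCABM) assumes bounded i.i.d. covariates. Covariates such as distance violate this assumption, because they give the network a geometry. We allow the covariates to be any function of i.i.d. node attributes and pair noise, independent of the labels. The number of nodes is Poisson, the number of communities is any fixed $K$, and the block matrix is any identifiable one with positive entries. For families of geometries with bounded pair weights, and with expected degrees at most a constant times the sampling intensity, we determine exactly when the error for every pair of nodes vanishes as the intensity grows. If the block parameters have no symmetry, it is necessary and sufficient that the degrees be bounded below. If they have a symmetry, it is necessary and sufficient that the community-free network percolate uniformly at some fixed intensity. In both cases the error decays exponentially. The estimator uses the attribute distribution, approximate covariate effects and a compact identifiable class containing the block parameters. It does not run in polynomial time. The proof turns a mistake bound from online learning into a Peierls argument.

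## 1 Introduction

Whether two subjects are linked depends on their communities, and also on observed quantities such as the distance between them. Huang, Sun and Feng (2018) introduced the PCABM to separate these effects. They proved that maximum likelihood is weakly consistent when the average degree diverges, and strongly consistent when it grows faster than $\log n$.

Their covariates are bounded and independent across pairs, so every node can meet every other at a comparable rate. With a distance covariate, a node meets only those near it. Labels found in one region must then be aligned with labels found far away. This paper asks for which covariates, and which block matrices, the alignment is possible.

The positive results we know concern particular geometries or particular observations. Abbe, Baccelli and Sankararaman (2021) treat two communities in Euclidean space. Gaudio, Niu and Wei (2024), Avrachenkov, Kumar and Leskelä (2024) and Gaudio and Jin (2026) obtain exact recovery in Euclidean models with logarithmic degree. Avrachenkov, Sibemberg and Van Werde (2026) analyze spectral clustering under a latent geometry, and Hehir, Niu and Slavković (2022) allow discrete covariates. When edges report differences of group-valued labels, Abbe et al. (2018) handle grids, and Chen, Suh and Goldsmith (2016) give conditions for exact recovery on general graphs.

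On the negative side, the information-percolation bounds of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020) rule out recovery when a suitable percolation is subcritical. We know of no converse that covers general block matrices on general geometries.

We prove such a converse for geometries that percolate uniformly at bounded degree. It leads to a classification (Theorem 3) in which the symmetry of the block parameters decides whether percolation matters. The attribute space needs no metric, dimension, expansion or homogeneity. All pair weights may tend to zero, in which case the network has no dense patches that could be clustered separately.

The main step is to show that two labelings which both fit the data must agree. We let an online learner predict, at each location, the permutation that relates them. If they disagree, the data keep supplying nodes on which the learner errs. Percolation forces each error to enlarge an interface on which the labelings can be tested. After $m$ errors there are only exponentially many histories, in a weighted sense, while the true labeling fails a test with a much smaller probability.

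Several ingredients come from earlier work. The learner uses exponential weights (Littlestone and Warmuth, 1994) with a divide-and-color prior (Häggström, 2001). Mistake bounds in terms of cuts appear in Herbster, Pasteris and Ghosh (2015). Encoding an object by a few adaptively chosen elements goes back to Kleitman and Winston (1982). Easo, Severo and Tassion (2025) showed that uniform percolation bounds the number of minimal cutsets, and Lemma 1 plays that role here. Estimation by any typical labeling is used by Abbe and Sandon (2016) and Banks et al. (2016).

Section 2 defines the model and Section 3 states the results. Section 4 constructs the estimator, Section 5 gives examples, and Section 6 discusses what remains open. The proofs are in the Supplementary Materials.

We write $[K]=\{1,\dots,K\}$ with $K\ge2$, and $S_K$ for the permutations of $[K]$. For sets $D,D'$, we put $\kappa(D,D')=\int_D\int_{D'}\kappa\,d\mu\,d\mu$.

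## 2 PCABM with General Covariates

A *design* consists of a finite measure $\mu$ on a standard Borel space $\mathcal X$ and a weight function $W(x,y,\xi)\in[0,1]$, symmetric in $x$ and $y$. The node attributes $x_i$ form a Poisson process of intensity $R\mu$, so the expected number of nodes is $n=R\mu(\mathcal X)$. Pairs carry i.i.d. variables $\xi_{ij}$, and $w_{ij}=W(x_i,x_j,\xi_{ij})$.

The labels $c_i$ are i.i.d. with law $\pi$, independently of these variables. Given labels and weights, the entries
$$A_{ij}\sim\mathrm{Poisson}(w_{ij}B_{c_ic_j}),\qquad i<j,$$
are independent, where $B\in(0,1]^{K\times K}$ is symmetric. We observe the attributes, the weights and $A$. The PCABM is the case $w_{ij}=\rho_n\exp(\mathbf z_{ij}^\top\boldsymbol\gamma^0)$, with $\mathbf z_{ij}$ a function of $(x_i,x_j,\xi_{ij})$.

Put $\kappa(x,y)=\mathbb EW(x,y,\xi)$ and $d(x)=\int\kappa(x,y)\mu(dy)$.

**Condition 1.** $d(x)\le\Delta$ for all $x$.

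Thus $\varphi=R\Delta$ bounds the expected degrees.

The *reference graph* $G_r$ has a Poisson process of intensity $r\mu$ as its nodes, and joins $x$ to $y$ with probability $1-e^{-\kappa(x,y)}$. It involves no communities. Insert two more nodes at $x$ and $y$. Let $q_r(x,y)$ be the probability that no path joins them, ignoring the direct edge.

To measure error, insert nodes $u,v$ at $x,y$ into the block model. The *pair error* of a rule at $(x,y)$ is the probability that it misjudges whether $c_u=c_v$.

**Condition 2.** The parameter $(\pi,B)$ lies in a known compact set $\Theta$ of parameters with positive entries, such that:

1. every $B$ in $\Theta$ has distinct rows;
2. if $(\pi,B),(\pi',B')\in\Theta$ and $g,h\in S_K$ satisfy $\pi'_{ga}=\pi'_{ha}=\pi_a$ and $B'_{ga,hb}=B_{ab}$ for all $a,b$, then $g=h$.

**Remark 1.** Both requirements hold if $B_{aa}>B_{ab}$ for all $b\ne a$ throughout $\Theta$, because each row then has its unique maximum on the diagonal. They also hold if the reverse inequality holds throughout. Theorem 2(c) shows that Condition 2 cannot be dropped.

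A parameter is *rigid* if the identity is the only $g\in S_K$ with $\pi_{ga}=\pi_a$ and $B_{ga,gb}=B_{ab}$ for all $a,b$. The balanced planted partition model is not rigid.

**Condition 3.** For some $\theta\in(0,1]$, one of the following holds.

- **(A)** Uniform percolation: $q_1(x,y)\le1-\theta$ for all $x,y$.
- **(B)** Every parameter in $\Theta$ is rigid, and $d(x)\ge\theta$ for all $x$.

Case (A) also implies $d(x)\ge\theta$, since a connected node has an edge.

## 3 Consistency of Community Detection

**Theorem 1.** *Assume Conditions 1–3. There are $C_0,c_0>0$, depending only on $\Theta$, such that for all $x,y$ the pair error of Algorithm 1 is at most*
$$\varepsilon=C_0\exp\{-c_0\,\varphi\,(\theta/\Delta)^{13}\}.$$

The design enters the bound only through $\Delta$ and $\theta$. In particular, the bound does not grow with the size of the space.

**Corollary 1.** *Under Conditions 1–3, let $\hat{\mathbf c}$ be a labeling that contradicts the fewest pair decisions of Algorithm 1. After adjusting $C_0$ and $c_0$, its expected misclassification rate is at most $\varepsilon$. It recovers the partition exactly with probability at least $1-n^2\varepsilon$.*

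For any sequence of such designs with $n\to\infty$, the estimator is therefore weakly consistent if $\varphi(\theta/\Delta)^{13}\to\infty$. It is strongly consistent if this quantity is $\omega(\log n)$.

**Remark 2.** The covariate effects need not be known exactly. Theorem 1 holds when the algorithm uses any nominal kernel $\kappa\le1$ with $(1-\eta)\kappa\le\kappa_{\rm true}\le\kappa$, where $\eta>0$ depends only on $\Theta$. For bounded covariates, this allows a fixed small error in $\boldsymbol\gamma^0$.

The next bounds hold even when all parameters are known.

**Theorem 2.** *Let $\pi_*=\min_a\pi_a$.*

*(a) In every design, every rule has pair error at least $e^{-1}\pi_*e^{-Rd(x)}$ at $(x,y)$.*

*(b) If $(\pi,B)$ is not rigid, every rule has pair error at least $e^{-1}\pi_*^2\,q_R(x,y)$ at $(x,y)$.*

*(c) If $\Theta=\{(\pi,B)\}$ violates Condition 2, there is a design satisfying Conditions 1 and 3(A), and a pair $(x,y)$, at which every rule has pair error at least $\pi_*^2$ for every $R$.*

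Call a family of designs *solvable* if there are rules whose pair error tends to zero as $R\to\infty$, uniformly over the family and over $x,y$. Call a design *homogeneous* if $\mu(\mathcal X)\ge1$ and the bijections of $\mathcal X$ that preserve $\mu$ and $\kappa$ act transitively.

**Theorem 3 (Classification).** *Let $\Theta=\{(\pi,B)\}$ satisfy Condition 2. Consider any family of designs that satisfy Condition 1 with a common $\Delta$. Infima and suprema below run over the family and over all attributes.*

*(a) If $(\pi,B)$ is rigid, the family is solvable if and only if $\inf d(x)>0$.*

*(b) If $(\pi,B)$ is not rigid, the family is solvable if and only if $\sup q_r(x,y)<1$ for some $r$.*

*(c) In case (b), if the designs are homogeneous, the same criterion is necessary and sufficient for the optimal expected misclassification rate to vanish uniformly as $R\to\infty$.*

*For a solvable family, the optimal worst-case pair error is $e^{-\Theta(R)}$, in the sense that its exponent is bounded above and below by constant multiples of $R$.*

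In case (b) the criterion does not involve $K$, $\pi$ or $B$. Hence a family that is solvable for two balanced communities is solvable for every model satisfying Condition 2.

## 4 The Estimator

We first normalize. Let $\delta=1/(24K!)$ and $r=\lceil1/(\delta\theta)\rceil$. Replace $(\mu,R,\Delta)$ by $(r\mu,R/r,r\Delta)$, which leaves the model unchanged. Superposing independent samples gives $q_r\le q_1^r$. We may therefore assume
$$1/\delta\le d(x)\le\Delta,\qquad\text{and}\qquad q_1(x,y)\le\delta\ \text{ in case (A)}.\tag{1}$$
The construction uses the constants
$$\epsilon\le1,\quad\eta=\epsilon/8,\quad\alpha=\alpha_0\Delta^{-2},\quad T_0=\tau_0\Delta^3,\quad T_1=\tau_1\Delta^7,\quad\nu=\nu_0\Delta^{-9}.$$
Here $\epsilon,\alpha_0,\tau_0,\tau_1,\nu_0$ depend only on $\Theta$ and are fixed in Section A.2. From now on, $\pi_*$ and $B_*$ denote the smallest entries of $\pi$ and $B$ over $\Theta$.

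### 4.1 An online learner

A *class* is a pair $s=(a,a')\in[K]^2$. It records the labels that two candidate labelings give to one node. A permutation $g$ *contradicts* $s$ if $ga\ne a'$. A set of classes is *conflicting* if every permutation contradicts one of its members. A *seed* is a pair $(x,s)$ with $x\in\mathcal X$.

An *expert* is a finite configuration $Y$ of points of $\mathcal X$, with a permutation $f_y$ at each point. Its *vote* at $x$ is the law of $f_y$ when $y\in Y$ is drawn with probability proportional to $\kappa(x,y)$. The vote is uniform if these weights all vanish. The expert's *penalty* on a seed $(x,s)$ is the mass that its vote at $x$ puts on permutations contradicting $s$.

The prior on experts does not use the data. Under it, $Y$ is a Poisson process of intensity $\mu$, and the permutations are drawn as follows.

- In case (A), draw the reference graph on $Y$ and give its components independent uniform permutations.
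- In case (B), draw a uniform $g_0$. Each point independently receives $g_0$ with probability $1-\delta$, and a uniform permutation otherwise.

Given seeds $(x_1,s_1),\dots,(x_m,s_m)$, reweight the prior by $\exp(-\text{total penalty})$. Let $\hat g(x)$ be the mode of the resulting average vote at $x$, with ties broken in a fixed order. Define the *loads*
$$L_s(y)=\sum_{i:\,s_i=s}\kappa(x_i,y),\qquad L=\sum_sL_s,$$
and the sets
$$F=\Big\{x:\int\kappa(x,y)L(y)\mu(dy)>T_1\Big\},\qquad D_g=\{\hat g=g\}\setminus F,\qquad H=\{L>T_0\}.$$
For a set of classes $\Sigma$, let $H_\Sigma$ consist of those $y\in H$ for which $\{s:L_s(y)\ge\alpha L(y)\}=\Sigma$.

A sequence of $m\ge2$ seeds is *admissible* if two requirements hold. First, $\{s_1,s_2\}$ is conflicting. Second, each later seed lies in a set $D_g$ computed from its predecessors, and $g$ contradicts its class. Every later seed is thus a mistake of the learner.

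### 4.2 Chains

Assign each node to the *left* or the *right* by a fair coin. Give each of the $A_{ij}$ edges an independent uniform mark in $[0,1]$. Two nodes are *$t$-adjacent* if some edge between them has mark at most $t$. For $t\le\eta$, given the attributes and labels, these events are independent across pairs and
$$(1-\eta)^2\,t\,\kappa(x_i,x_j)B_{c_ic_j}\le\Pr(i,j\text{ are }t\text{-adjacent})\le t\,\kappa(x_i,x_j)B_{c_ic_j}.\tag{2}$$
This also holds in the setting of Remark 2. It is the only property of the edges that we use.

Suppose an admissible sequence of $m$ seeds has been placed on nodes of the network. Nodes not used so far are called *fresh*. Put $t_2=\eta/(R\Delta)$ and $t_3=\eta/T_0$. There are four types of *probe*.

| Probe | Size $V$ | Scale $\Lambda$ | Witnesses |
|---|---|---|---|
| I$(g)$ | $\mu(D_g)$ | $RV$ | fresh nodes in $D_g$ |
| II$(g,h)$ | $\kappa(D_g,D_h)$ | $t_2R^2V$ | $t_2$-adjacent pairs of a fresh left node in $D_g$ and a fresh right node in $D_h$ |
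| III$(g,s)$ | $\int_{D_g\setminus H}L_s\,d\mu$ | $t_3RV$ | fresh nodes in $D_g\setminus H$ that are $t_3$-adjacent to a seed of class $s$ |
| IV$(\Sigma)$ | $\mu(H_\Sigma)$ | $RV$ | none |

A probe is *active* if $V\ge\nu m$.

Fix two nodes $u,v$. A *chain* of length 2 makes $u$ and $v$ seeds with conflicting classes, and has weight 1. A chain is extended in three steps.

1. Choose an active probe and one of its witnesses.
2. Make one node of the witness a seed, with a class that keeps the sequence admissible.
3. Mark all nodes of the witness as used, and divide the weight by $\Lambda$.

The chain records all these choices. We write $|\omega|$ for the number of seeds in a chain $\omega$, and $\mathrm{wt}(\omega)$ for its weight.

### 4.3 Tests

A *candidate* is a labeling $\mathbf e$ of all nodes together with a parameter $(\pi,B)\in\Theta$. It *fits* a chain if $\mathbf e$ is constant on the seeds of each class $s$. The common label is then written $e(s)$.

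A count *meets* a target $p\Lambda$ if it lies in $[e^{-\epsilon}p\Lambda,e^{\epsilon}p\Lambda]$. A candidate that fits a chain *passes* if the following hold for every active probe and all labels $a,b$.

- **I.** The number of witnesses with label $b$ meets $\pi_b\Lambda$.
- **II.** The number of right nodes with label $b$ that form a witness with some left node with label $a$ meets $\frac14\pi_a\pi_bB_{ab}\Lambda$.
- **III.** The number of witnesses with label $b$ meets $\pi_bB_{e(s),b}\Lambda$.
- **IV.** At least $\pi_*\Lambda/2$ fresh nodes in $H_\Sigma$ have label $b$, and at most $\pi_*\Lambda/5$ fresh nodes in $H_\Sigma$ are irregular.

In test IV, a node $j$ is *regular* if, for each $s\in\Sigma$, the number of class-$s$ seeds that are $\eta$-adjacent to it lies within a factor $e^{\pm\epsilon}$ of $\eta B_{e(s),e_j}L_s(x_j)$.

Put $\lambda=\frac14\pi_*^2B_*(e^{-\epsilon}-e^{-2\epsilon})$. The *score* of a candidate is
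$$S(\mathbf e,\pi,B)=\sum_{\omega}\lambda^{-|\omega|}\,\mathrm{wt}(\omega)\,\mathbb 1\{\text{the candidate fits }\omega\text{ and does not pass}\}.$$

> **Algorithm 1.**
> *Input:* the network, $R\mu$, $\kappa$, $\Theta$, $\Delta$, $\theta$, and two nodes $u,v$.
> *Output:* a decision on whether $c_u=c_v$.
> 1. Draw the sides and the marks.
> 2. Report $c_u=c_v$ if and only if some candidate with $e_u=e_v$ has score below $1/2$.

## 5 Examples

### 5.1 Independent covariates

If $\mathbf z_{ij}$ depends only on $\xi_{ij}$, take $\mathcal X$ to be a single point of mass $4/\kappa$. The reference graph is a supercritical Erdős–Rényi graph, so Condition 3(A) holds with $\Delta=4$ and an absolute $\theta$. Corollary 1 then gives the two degree conditions of Huang, Sun and Feng (2018), with an exponential error bound.

### 5.2 Distance on a graph

Let $\mathcal X$ be the vertex set of a finite graph with degrees at most $D$, and let $\mu$ be counting measure. Take $w_{ij}=\exp\{\gamma\,\mathrm{dist}(x_i,x_j)\}$ with $De^\gamma<1$, so that Condition 1 holds.

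Suppose that site percolation on the graph, at some fixed $p<1$, connects every pair of sites with probability bounded below. Call a site good if its nodes in $G_r$ are connected among themselves and linked to the nodes of each neighboring site. These events have finite range of dependence, and their probability tends to one with $r$. By Liggett, Schonmann and Stacey (1997), the good sites dominate site percolation at $p$ for large $r$. The criterion of Theorem 3(b) therefore holds, and every model satisfying Condition 2 is solvable. This covers two-dimensional square tori, for instance.

Long cycles behave differently, because at fixed $r$ the reference graph breaks into short arcs. Every rigid model satisfying Condition 2 is solvable on the family of cycles, and no other model is.

## 6 Discussion

Theorem 3 reduces the existence of a consistent estimator to a property of the covariates and the symmetry of $(\pi,B)$. It does not locate the critical intensity, and we have not optimized the power 13 in Theorem 1. The labels are assumed independent of the covariates.

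Two questions remain open. The first is whether a polynomial-time method succeeds under the same conditions. The second is whether a giant component can replace uniform percolation in designs that are not homogeneous.

---

# Supplementary Materials

## A Proofs

Besides Poisson tail bounds, we use two facts about a Poisson process of intensity $\mathsf m$.

The first is the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). The expectation of a sum over $k$ distinct points equals the $\mathsf m^{\otimes k}$-integral of the expectation with those points inserted.

The second is Proposition 3.1 of Wu (2000), applied to $\pm\Phi$. Suppose that adding a point $x$ changes a functional $\Phi$ by at most $\chi(x)\le1$, and that $\int\chi^2d\mathsf m\le\Lambda$. Then
$$\Pr(|\Phi-\mathbb E\Phi|>t)\le2\exp\{-\tfrac t2\log(1+t/\Lambda)\}.\tag{A.1}$$

Sections A.1–A.4 work under the normalization (1).

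### A.1 The Mistake Bound

Fix an admissible sequence of $m$ seeds. For a measurable $f:\mathcal X\to S_K$, define
$$\mathrm{loss}(f)=\int\sum_{s:\ f(y)\text{ contradicts }s}L_s(y)\,\mu(dy),$$
$$\mathrm{cut}(f)=\begin{cases}\iint\kappa(x,y)\mathbb 1\{f(x)\ne f(y)\}\,\mu(dx)\mu(dy)&\text{in case (A)},\\ \min_g\mu\{f\ne g\}&\text{in case (B)}.\end{cases}$$

**Lemma 1.** *There is $\beta>0$, depending only on $K$, such that $\mathrm{cut}(f)+\mathrm{loss}(f)\ge\beta m/\Delta$ for every $f$.*

*Proof.* Let $Z$ be the prior mean of $\exp(-\text{total penalty})$.

*Step 1: upper bound on $Z$.* A mode has mass at least $1/K!$. So each seed after the second has mean penalty at least $1/K!$ under the reweighting given by its predecessors. Since $e^{-\ell}\le1-\ell/2$ on $[0,1]$,
$$-\log Z\ge(m-2)/(2K!).\tag{A.2}$$

*Step 2: lower bound on $Z$.* Suppose an expert has $f_y=f(y)$ for all $y$ outside a subset $Y_0\subset Y$. Put $M_i=\sum_{y\in Y}\kappa(x_i,y)$. The total penalty is at most
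$$\bar\ell=\sum_{i=1}^m\Big[\mathbb 1\{M_i<d(x_i)/2\}+\frac2{d(x_i)}\sum_{y\in Y}\kappa(x_i,y)\big(\mathbb 1\{y\in Y_0\}+\mathbb 1\{f(y)\text{ contradicts }s_i\}\big)\Big].$$
The variable $M_i$ has mean $d(x_i)$ and variance at most $d(x_i)$. By Chebyshev's inequality and (1), the first indicator has mean at most $4\delta$. If, in addition,
$$\mathbb E\sum_{y\in Y_0}\kappa(x,y)\le\delta\,d(x)\quad\text{for all }x,\tag{A.3}$$
then $\mathbb E\bar\ell\le6\delta m+\mathrm{loss}(f)$.

In case (A), split the reference graph on $Y$ into the graph $G^=$ of edges whose ends have the same value of $f$, and the graph $G^{\ne}$ of the other $N$ edges. These graphs are independent given $Y$. The conditional probability that $G^{\ne}$ is empty is $e^{-U}$, where $U$ is the sum of $\kappa$ over the pairs of $Y$ with different values of $f$. We have $\mathbb EU=\mathrm{cut}(f)/2$ and $\mathbb EN\le\mathrm{cut}(f)/2$.

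Insert an extra node at a fixed location. Let $N_0$ be its degree, so that $\mathbb EN_0\le\Delta$. Let $Y_0$ be the set of points not connected to it. The Mecke formula and (1) give (A.3).

The set $Y\setminus Y_0$ is a union of at most $N_0+N$ components of $G^=$, and $f$ is constant on each of them. Hence, if the components of $G^=$ receive independent uniform permutations, the conditional mean of $\exp(-\text{total penalty})$ is at least $(K!)^{-N_0-N}e^{-\bar\ell}$. This holds for every realization of $G^{\ne}$ and of the extra node's edges. Restricting the prior to the event that $G^{\ne}$ is empty, we obtain
$$Z\ge\mathbb E\exp\{-U-(N_0+N)\log K!-\bar\ell\}.$$

In case (B), let $g$ attain the minimum in $\mathrm{cut}(f)$, and let $N$ count the points of $Y$ with $f(y)\ne g$. Restrict the prior to the event that $g_0=g$ and that each of these $N$ points receives $f(y)$. Let $Y_0$ consist of the other points that do not receive $g$. Then (A.3) holds, $\mathbb EN=\mathrm{cut}(f)$, and
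$$Z\ge(K!)^{-1}\,\mathbb E\big[(\delta/K!)^Ne^{-\bar\ell}\big].$$

In both cases Jensen's inequality gives
$$-\log Z\le C\{\Delta+\mathrm{cut}(f)\}+\mathrm{loss}(f)+6\delta m,$$
where $C$ depends only on $K$. Since $6\delta=1/(4K!)$, comparison with (A.2) yields
$$m\le C'\{\Delta+\mathrm{cut}(f)+\mathrm{loss}(f)\}.\tag{A.4}$$

*Step 3: the initial conflict.* In case (A), nodes inserted at $x_1$ and $x_2$ are joined by a path through $Y$ with probability at least $1/2$. No permutation agrees with both $s_1$ and $s_2$. So on such a path, either $f$ changes along an inner edge, or an end edge leads from $x_i$ to a point where $f$ contradicts $s_i$. The expected number of such edges is at most $\mathrm{cut}(f)+\mathrm{loss}(f)$.

In case (B), the minimizer $g$ contradicts $s_i$ for some $i\in\{1,2\}$, so $\mathrm{loss}(f)\ge d(x_i)-\mathrm{cut}(f)$.

In both cases $\mathrm{cut}(f)+\mathrm{loss}(f)\ge1/2$. Together with (A.4) and $\Delta\ge1$, this proves the lemma. ∎

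### A.2 Existence of a Separating Probe

For positive numbers, write $p\approx p'$ if $|\log(p/p')|\le3\epsilon$. Fix two parameters $(\pi,B),(\pi',B')\in\Theta$.

Call $g\in S_K$ *balanced* if $\pi_a\approx\pi'_{ga}$ for all $a$. Call $(g,h)$ *matched* if $g$ and $h$ are balanced and
$$\pi_a\pi_bB_{ab}\approx\pi'_{ga}\pi'_{hb}B'_{ga,hb}\quad\text{for all }a,b.$$
Let $\mathcal M=\{g:(g,g)\text{ is matched}\}$.

**Lemma 2.** *There is $\epsilon\in(0,1]$, depending only on $\Theta$, such that the following hold for all pairs of parameters.*

*(i) If $(g,h)$ is matched, then $g=h$.*

*(ii) If $g\in\mathcal M$ and $ga\ne a'$, then $\pi_bB_{ab}\not\approx\pi'_{gb}B'_{a',gb}$ for some $b$.*

*(iii) Any two rows of $B$ differ in some entry by a factor greater than $e^{4\epsilon}$.*

*(iv) In case (B), $|\mathcal M|\le1$.*

*Proof.* Suppose one statement fails along a sequence $\epsilon\to0$. By compactness we may assume that the parameters converge and that the labels and permutations involved are constant. In the limit every approximate equality is exact.

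Failure of (i) then contradicts Condition 2. Failure of (ii) gives $B'_{ga,gb}=B_{ab}=B'_{a',gb}$ for all $b$, so $B'$ has two equal rows. Failure of (iii) also gives two equal rows. If (iv) fails with $g\ne h$, then $h^{-1}g$ preserves $(\pi,B)$, which contradicts rigidity. ∎

We fix this $\epsilon$. We then choose $\alpha_0$ small, $\tau_0\ge1$ large, $\tau_1\ge1$ large and $\nu_0$ small, in that order. They are chosen so that
$$\frac{36K^2}{\epsilon^2\eta B_*\alpha_0\tau_0}\le\frac{\pi_*}{10}\tag{A.5}$$
and
$$K^2\alpha\Delta+\frac{2\Delta^2}{T_0}+\frac{2(1+T_0)\Delta^3}{T_1}+\Big[(1+T_0)(K!)^2\Delta\nu+K!K^2\nu+2^{K^2}\sqrt{3T_1\nu}\Big]<\frac\beta\Delta.\tag{A.6}$$
The powers of $\Delta$ in Section 4 allow each of the four terms to be made smaller than $\beta/(4\Delta)$, uniformly in $\Delta\ge1$.

**Lemma 3.** *For every admissible sequence and every pair of parameters, at least one of the following probes is active:*

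*(a) I$(g)$, with $g$ not balanced;*

*(b) II$(g,h)$, with $g,h$ balanced and $(g,h)$ not matched;*

*(c) III$(g,s)$, with $g\in\mathcal M$ contradicting $s$;*

*(d) IV$(\Sigma)$, with $\Sigma$ conflicting.*

*Proof.* Since $\int L\,d\mu\le\Delta m$, Markov's inequality gives
$$\mu(H)\le\Delta m/T_0,\qquad\mu(F)\le\Delta^2m/T_1.$$
The first two seeds give $\int L^2d\mu\le4\Delta$. Each later seed lies outside the current $F$, so it increases this integral by at most $2T_1+\Delta$. Thus
$$\int L^2d\mu\le3T_1m.\tag{A.7}$$

Suppose that none of the listed probes is active. Then $\kappa(D_g,D_h)\le\Delta\nu m$ for every unmatched pair. Indeed, if $g$ or $h$ is unbalanced, this follows from (a) and Condition 1, and otherwise it follows from (b).

If $g\notin\mathcal M$, every pair $(g,h)$ is unmatched by Lemma 2(i). Since $d\ge1$, we have $\mu(D)\le\kappa(D,\mathcal X)$ for every set $D$. So the set $F'=F\cup\bigcup_{g\notin\mathcal M}D_g$ satisfies
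$$\mu(F')\le2\Delta\mu(F)+(K!)^2\Delta\nu m.$$

Define $f=\hat g$ outside $H$. On $H_\Sigma$, let $f$ be a permutation that agrees with all of $\Sigma$ if one exists, and the identity otherwise.

In case (A), $f=g$ on $D_g\setminus H$, and all pairs $(g,h)$ with $g\ne h$ are unmatched. In case (B), $f$ is constant outside $H\cup F'$ by Lemma 2(iv). In both cases,
$$\mathrm{cut}(f)\le2\Delta\mu(H)+2\Delta\mu(F)+(K!)^2\Delta\nu m.$$

The loss of $f$ splits into four parts.

- On the sets $H_\Sigma$ with $\Sigma$ not conflicting, only classes with $L_s<\alpha L$ contribute. The total is at most $K^2\alpha\Delta m$.
- On each $H_\Sigma$ with $\Sigma$ conflicting, we have $\mu(H_\Sigma)<\nu m$. By Cauchy–Schwarz and (A.7), the contribution is at most $\sqrt{3T_1\nu}\,m$.
- On $F'\setminus H$, the contribution is at most $T_0\mu(F')$.
- On the sets $D_g\setminus H$ with $g\in\mathcal M$, the total is at most $K!K^2\nu m$, by (c).

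Adding these bounds and using (A.6) gives $\mathrm{cut}(f)+\mathrm{loss}(f)<\beta m/\Delta$. This contradicts Lemma 1. ∎

### A.3 Candidates with Low Scores Agree

This step is deterministic.

**Lemma 4.** *If two candidates disagree on whether $u$ and $v$ share a label, their scores sum to at least 1.*

*Proof.* Let the candidates be $(\mathbf e,\pi,B)$ and $(\mathbf e',\pi',B')$. Call a chain *faithful* if each seed $i$ has class $(e_i,e'_i)$. Both candidates fit every faithful chain. By hypothesis the classes of $u$ and $v$ conflict, so there is a faithful chain of length 2.

Let $\omega$ be a faithful chain that both candidates pass. We claim that its faithful one-step extensions have total weight at least $\lambda\,\mathrm{wt}(\omega)$. Take the probe given by Lemma 3.

*Case (d) is impossible.* A conflicting set contains two classes that agree in exactly one coordinate. By symmetry, suppose they are $(a,a')$ and $(a,a'')$ with $a'\ne a''$. By Lemma 2(iii), choose $b'$ such that $B'_{a'b'}$ and $B'_{a''b'}$ differ by a factor greater than $e^{4\epsilon}$.

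Since $1/2>2/5$, test IV provides a fresh node $j$ in $H_\Sigma$ that has $e'_j=b'$ and is regular for both candidates. Its number of $\eta$-adjacent seeds of class $(a,a')$ is close to both targets, so $B'_{a'b'}$ lies within a factor $e^{2\epsilon}$ of $B_{a,e_j}$. The same holds for $B'_{a''b'}$. This is a contradiction.

In the other cases, call a node $i\in D_g$ a *mistake* if $ge_i\ne e'_i$. Every witness that contains a mistake gives a faithful extension of weight $\mathrm{wt}(\omega)/\Lambda$. It suffices to find $\lambda\Lambda$ such witnesses.

We use one observation. Suppose two counts meet the targets $p\Lambda$ and $p'\Lambda$, where $p\not\approx p'$ and $p,p'\ge\pi_*^2B_*/4$. Then the counts differ by at least $\lambda\Lambda$.

*Cases (a) and (c).* Compare the witnesses with $e_j=b$ to those with $e'_j=gb$. For some $b$ the two targets are not $\approx$. This is the definition of an unbalanced permutation in case (a), and Lemma 2(ii) in case (c). The two sets therefore differ in at least $\lambda\Lambda$ nodes, and each of these nodes is a mistake.

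*Case (b).* Choose $a,b$ with $\pi_a\pi_bB_{ab}\not\approx\pi'_{ga}\pi'_{hb}B'_{ga,hb}$. Compare the right nodes counted in test II for $\mathbf e$ and $(a,b)$ with those counted for $\mathbf e'$ and $(ga,hb)$. At least $\lambda\Lambda$ nodes $j$ lie in exactly one of the two sets.

Take a witness $(i,j)$ that puts $j$ in that set. If neither $i$ nor $j$ were a mistake, the same witness would put $j$ in the other set. So it contains a mistake, and distinct $j$ give distinct witnesses. This proves the claim.

Now grow the tree of faithful chains, stopping at each chain that some candidate does not pass. The tree is finite, because every step uses a fresh node. By the claim, the sum of $\lambda^{-|\omega|}\mathrm{wt}(\omega)$ over the children of an inner vertex is at least its value at that vertex. The sum over the leaves is therefore at least $\lambda^{-2}\ge1$. Every leaf contributes to one of the two scores. ∎

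### A.4 The True Labeling Has a Low Score

**Lemma 5.** *There are $C_1,c_1>0$, depending only on $\Theta$, such that if $R\ge C_1\Delta^{12}$, then $\mathbb ES(\mathbf c,\pi,B)\le C_1\exp(-c_1R/\Delta^{12})$.*

*Proof.* Write the score as a sum over chains of each length $m$, and apply the Mecke formula to the used nodes other than $u$ and $v$. The used nodes become inserted nodes. The fresh nodes form an independent Poisson process of intensity $R\mu$.

Condition on the attributes, labels and sides of the used nodes, and on all edges among them. This determines whether they form a chain, whether $\mathbf c$ fits it, and all the sets in Section 4.1. The tests involve only the fresh nodes and their edges, whose law is unaffected.

*Step 1: the probability of not passing.* Every active probe has $\Lambda\ge c_2mR/\Delta^{12}$, where $c_2$ depends only on $\Theta$. We show that each test fails with probability at most $Ce^{-c_3\Lambda}$. Note that $(1-\eta)^3\ge e^{-\epsilon/2}$. So if a mean lies in $[(1-\eta)^3p\Lambda,\,p\Lambda]$, a count within $\epsilon p\Lambda/6$ of that mean meets the target.

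*Test I.* The count is Poisson, and its mean is the target.

*Test III.* By the marking theorem, the count is Poisson with mean
$$R\pi_b\int_{D_g\setminus H}\Big[1-\prod_i(1-p_i(y))\Big]\mu(dy).$$
Here $p_i(y)$ is the probability that a node at $y$ with label $b$ is $t_3$-adjacent to the class-$s$ seed $i$. Outside $H$ we have $\sum_ip_i\le t_3T_0=\eta$. The bracket therefore lies between $(1-\eta)\sum_ip_i$ and $\sum_ip_i$. By (2), the mean lies in the required range.

*Test IV.* The label counts are Poisson with means at least $\pi_*\Lambda$. Consider a node at $y\in H_\Sigma$ and a class $s\in\Sigma$. The number of $\eta$-adjacent seeds of that class is a sum of independent Bernoulli variables. Its target is at least $\eta B_*\alpha T_0\ge\eta B_*\alpha_0\tau_0$.

By (2), Chebyshev's inequality and (A.5), the node is irregular with probability at most $\pi_*/10$. The number of irregular nodes is therefore Poisson with mean at most $\pi_*\Lambda/10$.

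*Test II.* Let $\mathcal P$ be the process of fresh left nodes in $D_g$ with label $a$. Let $p(x,y)$ be the probability of $t_2$-adjacency between labels $a$ and $b$. Given $\mathcal P$, the count is Poisson with mean
$$\Phi(\mathcal P)=\frac{R\pi_b}2\int_{D_h}\Big[1-\prod_{x\in\mathcal P}(1-p(x,y))\Big]\mu(dy).$$
The expectation of the product is $e^{-\rho(y)}$, where
$$\rho(y)=\frac{R\pi_a}2\int_{D_g}p(x,y)\mu(dx)\le Rt_2\Delta=\eta.$$
By (2), $\mathbb E\Phi$ lies in the required range.

Adding a point $x$ changes $\Phi$ by at most $\chi(x)=Rt_2\int_{D_h}\kappa(x,y)\mu(dy)\le1$. Moreover, $\int_{D_g}\chi^2R\,d\mu\le\int_{D_g}\chi R\,d\mu=\Lambda$. Inequality (A.1), followed by the Poisson tail bound, controls the count.

The number of tests depends only on $K$. So the conditional probability of not passing is at most $C\exp(-c_4mR/\Delta^{12})$, uniformly in the conditioning.

*Step 2: the total weight of chains.* There are at most $K^4$ initial chains. Each extension involves at most $J$ choices of probe, endpoint and class, where $J$ depends only on $K$.

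Fix these choices and the earlier history. Integrate over the new nodes the probability that they form a witness. By (2) and $B\le1$, the result is at most $\Lambda$, which cancels the factor $1/\Lambda$ in the weight. Different extensions involve different pairs of nodes, so their adjacency events are conditionally independent. We may therefore integrate out the extensions from last to first. This gives
$$\mathbb ES(\mathbf c,\pi,B)\le\sum_{m\ge2}K^4(J/\lambda)^m\,C\exp(-c_4mR/\Delta^{12}).$$
The series satisfies the stated bound once $R/\Delta^{12}$ is large enough. ∎

### A.5 Proof of Theorem 1 and Corollary 1

Suppose the true candidate has score below $1/2$. By Lemma 4, every candidate with score below $1/2$ agrees with it about $u$ and $v$, so Algorithm 1 is correct. By Lemma 5 and Markov's inequality, the pair error is at most $2C_1\exp(-c_1R/\Delta^{12})$ when $R\ge C_1\Delta^{12}$. For smaller $R$, the bound holds after enlarging the leading constant.

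Undoing the normalization turns the exponent into $R/(r^{13}\Delta^{12})$, where $r\le2/(\delta\theta)$. This is at least a constant multiple of $\varphi(\theta/\Delta)^{13}$, which proves Theorem 1.

For Corollary 1, let $P$ be the number of ordered pairs of nodes that are misjudged. The Mecke formula gives $\mathbb EP\le n^2\varepsilon$. By minimality, $\hat{\mathbf c}$ and $\mathbf c$ disagree on at most $2P$ ordered pairs. They define the same partition if $P=0$.

Let $n_0$ be the smallest community size. Match each true community to the estimated community that contains the most of its nodes. A node outside the match of its community is wrongly separated from at least one node, and summing within communities shows that there are at most $2P/n_0$ such nodes. Indeed, a community of size $n_a$ whose largest piece has size $n_a'$ contains at least $n_a(n_a-n_a')$ wrongly separated ordered pairs.

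If $4P<n_0^2$, each match contains more than $n_0/2$ nodes of its community. Two communities with the same match would then create more than $n_0^2/2>2P$ disagreements, so the matching is a permutation. In all cases the misclassification rate is at most $4P/n_0^2$.

Finally, $n_0\ge\pi_*n/2$ except with probability $Ke^{-\pi_*n/8}$, and $n\ge R\theta\ge\varphi(\theta/\Delta)^{13}$. The corollary follows. ∎

### A.6 Proof of Theorem 2

Generate $A$ in two stages. First draw $A^+_{ij}\sim\mathrm{Poisson}(w_{ij})$, independently of the labels. Then keep each edge with probability $B_{c_ic_j}$. Revealing $A^+$ can only reduce the optimal error.

By Jensen's inequality, $A^+$ joins $x$ to $y$ with probability at most $1-e^{-\kappa(x,y)}$. The direct edge between $u$ and $v$ is absent with probability at least $e^{-1}$.

(a) With probability at least $e^{-1}e^{-Rd(x)}$, node $u$ is isolated in $A^+$. On this event $c_u$ is independent of $c_v$ and of the data. The conditional error is therefore at least $\pi_*$.

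(b) With probability at least $e^{-1}q_R(x,y)$, the nodes $u$ and $v$ lie in different components of $A^+$. Let $g$ preserve $(\pi,B)$, with $ga\ne a$. Applying $g$ to the labels in the component of $v$ preserves the joint law of labels and data. It maps the event $\{c_u=c_v=a\}$ to the event $\{c_u=a,\ c_v=ga\}$. These events have probability $\pi_a^2$ and call for opposite answers, so the conditional error is at least $\pi_*^2$.

(c) Take $\mathcal X=\{1,2\}$ with counting measure, and $W(x,y,\xi)=\mathbb 1\{x\ne y\}$. This design satisfies Conditions 1 and 3(A). Place $u$ at 1 and $v$ at 2.

If rows $a\ne a'$ of $B$ coincide, then $(c_u,c_v)=(a,a)$ and $(a,a')$ give the same law of the data. Otherwise there are $g\ne h$ that violate the second part of Condition 2. Applying $g$ to the labels at 1 and $h$ to the labels at 2 preserves the joint law. It maps $(c_u,c_v)=(a,a)$ to $(ga,ha)$, and $ga\ne ha$ for some $a$. In both situations the error is at least $\pi_*^2$. ∎

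### A.7 Proof of Theorem 3

Sufficiency in (a) is Theorem 1 under Condition 3(B). Sufficiency in (b) and (c) follows from Theorem 1 and Corollary 1, applied under Condition 3(A) to the measure $r\mu$ and the intensity $R/r$. Necessity in (a) and (b) follows from parts (a) and (b) of Theorem 2. The two bounds on the exponent are Theorem 1 and Theorem 2(a).

It remains to prove necessity in (c). Let $R\ge1$, so that $n\ge1$. Let $N$ be the number of nodes, and let $\ell$ be the misclassification rate of any estimator. By homogeneity,
$$\bar q=\frac1{\mu(\mathcal X)}\int q_R(x,y)\,\mu(dy)$$
does not depend on $x$. The estimator misjudges at most $2N^2\ell$ ordered pairs. Theorem 2(b), the Mecke formula and the Cauchy–Schwarz inequality give
$$e^{-1}\pi_*^2\,n^2\bar q\le2\,\mathbb E[N^2\ell]\le8n^2\sqrt{\mathbb E\ell},$$
where we used $\mathbb EN^4\le15n^4$.

Now insert nodes at $x$ and $x'$ into $G_R$. For each of them, the expected number of sampled nodes not connected to it through sampled nodes is at most $n\bar q$. If no path through sampled nodes joins the two, then every sampled node is disconnected from at least one of them. Markov's inequality gives
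$$q_R(x,x')\le4\bar q+\Pr(N<n/2)\le4\bar q+e^{-R/8}.$$
So if $\mathbb E\ell\to0$ uniformly over the family as $R\to\infty$, then $\sup q_R<1$ for large $R$. ∎
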